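# Anchor-Uniform Lower Bounds for the Oscillation of the Modified Regularized Proximal Point Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified regularization method for a maximal monotone operator with zero set $S\neq\emptyset$ uses an anchor $u$ and a regularizer which, after scaling, is $F=I+\varepsilon G$ with $G$ nonexpansive and $0<\varepsilon<1$. We ask how far the choice of $u$ can reduce the number of jumps of size $\delta$ of the regularization net. In $\mathbb R^d$ this number is $o(\delta^{-2})$ for almost every anchor. For $\varepsilon\le 1/2$, $d\ge 2$ and each sufficiently small $\delta$, we construct a problem with at least $10^{-4}e^{\kappa\varepsilon d}\delta^{-2}$ jumps for every anchor in the unit ball, where $\kappa>0$ is absolute. For problems of the same size, the average over that ball is at most $C(\varepsilon)e^{9\varepsilon d}\delta^{-2}$. In $\ell^2$ we construct a problem whose jump exponent is at least some $q(\varepsilon)>2$ for every anchor outside $F(S)$, that is, whenever the net is not constant. The examples can be adapted to the iterates for any prescribed parameters satisfying the standard conditions.

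## 1. Introduction

Throughout, $H$ is a real Hilbert space and $T$ is a maximal monotone operator on $H$ with $S=T^{-1}(0)\ne\emptyset$ and resolvents $J_c=(I+cT)^{-1}$. If $F:H\to H$ is $k$-Lipschitzian and $\eta$-strongly monotone, then for each $u\in H$ exactly one $x^*\in S$ satisfies

$$\langle Fx^*-u,x^*-p\rangle\le0,\quad\forall p\in S.\tag{1.1}$$

Rockafellar's proximal point algorithm [1] converges weakly to a point of $S$, and Xu [2] obtained strong convergence by pulling each iterate towards an *anchor* $u$. Wang [3] combined the anchor with a steepest descent step of Yamada's type [4]. The resulting net and iteration are

$$v_t=J_c[(I-tF)v_t+tu],\tag{1.2}$$

$$x_{n+1}=J_{c_n}[(I-t_nF)x_n+t_nu+e_n],\quad n\ge0.\tag{1.3}$$

By [3], $v_t\to x^*$ as $t\to0$. Moreover, $x_n\to x^*$ if $c_n/c_{n+1}\to1$ and the positive parameters $t_n,c_n$ and the errors satisfy

(A1) $t_n\to0$ and $\sum t_n=\infty$,

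(A2) $\liminf c_n>0$,

(A3) $\sum\|e_n\|<\infty$.

Theorem 3.4 of [3] relaxes $t_n\to0$ to an upper bound on $t_n$ together with $t_n(u-Fx_n)\to0$. If $t_n\not\to0$, this forces $u=Fx^*$. The relaxation therefore concerns the anchors in $F(S)$, for which the net is constant. We study what the remaining anchors can achieve.

Methods of this kind have no effective rate of convergence in general [5], but one can count their fluctuations [6]. A family $\{a_s\}$ with an ordered index set *has $N$ jumps of size $\delta$* if there are indices

$$s_1<s_1'\le s_2<s_2'\le\dots\le s_N<s_N',\qquad \|a_{s_j'}-a_{s_j}\|\ge\delta .$$

Let $N_\delta(\{a_s\})$ be the supremum of such $N$, and put $N_\delta(u)=N_\delta(\{v_t\}_{t>0})$. For $F=I$, an argument of Halpern [7], made quantitative by Kohlenbach [8], gives

$$N_\delta(u)\le \operatorname{dist}(u,S)^2\,\delta^{-2}.\tag{1.4}$$

For general $F$, Körnlein [9] and Kohlenbach and Pinto [10] obtained much larger rates of metastability by repeated reduction to the case $F=I$. Related upper bounds for nested Galerkin approximations are due to Feischl [11] and to Feischl and Niederkofler [12]. None of these results distinguishes typical anchors from the worst one. The closest lower bound known to us is the planar example of Bolte and Pauwels [13], following Torralba, in which the path of one anchor has infinite length for $F=I$. Two questions arise.

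**Question 1.** Does the order $\delta^{-2}$ in (1.4) persist for general $F$ when the anchor is chosen at random, and with what constant?

**Question 2.** Does it always persist for at least one anchor outside $F(S)$, if there are such anchors?

Multiplying $F$ and $u$ by $\eta/k^2$, and dividing $t,t_n$ by the same number, does not change (1.2) or (1.3) and makes $F-I$ a strict contraction. We may therefore assume from now on that

$$F=I+\varepsilon G,\quad G\text{ nonexpansive},\quad 0<\varepsilon<1,\qquad \eta=1-\varepsilon,\quad k=1+\varepsilon.\tag{1.5}$$

In this work we answer both questions. In $\mathbb R^d$, almost every anchor has $N_\delta(u)=o(\delta^{-2})$ (Theorem 3.1), and no better rate holds in general (Example 3.11). For $\varepsilon\le1/2$, small $\delta$, and $F(S)$ within a suitable distance $D(\varepsilon)$ of the origin, the best constant for the average over the unit ball is $e^{\Theta(\varepsilon d)}$, up to a factor depending only on $\varepsilon$ (Corollary 3.9). The lower bound holds for all anchors in that ball at once (Theorem 3.7). In $\ell^2$, Question 2 has a negative answer however small $\varepsilon$ is (Theorem 3.8). In all examples $T$ is the subdifferential of a Lipschitz convex function. The conclusions also hold for (1.3) under (A1)–(A3), with this function depending on the parameter sequences.

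The examples exploit the signed area of small loops. The same effect governs vertical curves in the Heisenberg group, studied by Kozhevnikov [14] and by Antonelli and Young [15, 16], who constructed individual curves of dimension greater than two. Theorem 3.1 is analogous to the coarea inequality in that setting, and ordered graphs are perturbed at many scales by Naor and Young [17]. The new point is that a periodic regularizer makes the area favourable for all anchors simultaneously, and that the gains from different coordinates multiply.

## 2. Preliminaries

We write $B(x,r)$ for a closed ball, $B_r=B(0,r)$, and $|A|$ for Lebesgue measure. For $\lambda>0$, let $v(\lambda,u)$ be the fixed point of the contraction $x\mapsto J_\lambda(u-\varepsilon Gx)$. It is the unique solution of $u-Fv\in\lambda Tv$. Thus (1.2) has the unique solution $v_t=v(c/t,u)$ for every $t>0$.

**Lemma 2.1.** *We have $v(\lambda,Fp)=p$ for $p\in S$, and*

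$$\|v(\lambda,u)-v(\lambda,u')\|\le\frac{\|u-u'\|}{\eta},\qquad \|v(\mu,u)-v(\lambda,u)\|\le\Big|\frac\mu\lambda-1\Big|\frac{\|u-Fv(\lambda,u)\|}{\eta}.\tag{2.1}$$

*Proof.* The identity is immediate, and the first inequality follows from strong monotonicity. The second follows from the first, since $v=v(\lambda,u)$ equals $v(\mu,u+(\mu/\lambda-1)(u-Fv))$. □

**Lemma 2.2** (cf. [7]). *Put $E_\lambda(w)=\|w-J_\lambda w\|^2$. For $\lambda<\mu$ and $p\in S$, the map $J_\mu-J_\lambda$ is nonexpansive and*

$$\|J_\mu w-J_\lambda w\|^2\le E_\mu(w)-E_\lambda(w),\qquad E_\mu(w)\le\|w-p\|^2.\tag{2.2}$$

*Proof.* The maps $2J_\lambda-I$ and $2J_\mu-I$ are nonexpansive, which gives the first assertion. With $a=w-J_\lambda w$ and $b=w-J_\mu w$, monotonicity gives $\langle a/\lambda-b/\mu,b-a\rangle\ge0$. Hence $\langle a,b-a\rangle\ge0$, so $\|b-a\|^2\le\|b\|^2-\|a\|^2$. The last bound follows from firm nonexpansiveness. □

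For a nonempty closed convex set $C$, let $p_C(u)$ solve (1.1) with $C$ in place of $S$. Lemma 2.1, applied to the normal cone operator, gives $\|p_C(u)-p\|\le\|u-Fp\|/\eta$ for $p\in C$.

**Lemma 2.3.** *If $C+h\subset C'\subset C$, then $p=p_C(u)$ and $p'=p_{C'}(u)$ satisfy $\eta\|p'-p\|^2\le\langle Fp'-u,h\rangle$.*

*Proof.* Add $\langle Fp-u,p-p'\rangle\le0$ and $\langle Fp'-u,p'-p-h\rangle\le0$. □

**Lemma 2.4** (cf. [3, Lemmas 2.3 and 2.7]). *The map $I-tF$ has Lipschitz constant $\tau(t)=(1-2\eta t+k^2t^2)^{1/2}$, and $\tau(t)\le1-\eta t/2$ for $0<t\le\eta/k^2$. Under (A1), if $s_0\ge0$ and $s_{n+1}=\tau(t_n)s_n+r_n$ with $r_n\ge0$ summable, then $s_n\to0$.*

**Lemma 2.5** (see [18, Theorems 2.12 and 6.9]). *Let $\nu$ be a locally finite Borel measure on $\mathbb R^d$. The limit $\nu'(u)=\lim_{s\to0}\nu(B(u,s))/|B_s|$ exists almost everywhere, and $\int_A\nu'\le\nu(A)$ for Borel sets $A$. For $\alpha>0$, the set where $\limsup_{s\to0}s^{-\alpha}\nu(B(u,s))>0$ has Hausdorff dimension at most $\alpha$.*

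## 3. Main Results

We begin with the upper bounds against which the examples are to be measured.

**Theorem 3.1.** *Let $H=\mathbb R^d$, let $F$ satisfy (1.5), and let $p\in S$.*

(i) *For almost every $u$, $\delta^2N_\delta(u)\to0$ as $\delta\to0$.*

(ii) *For $2<q<d+2$, the set of $u$ with $\limsup_{\delta\to0}\delta^qN_\delta(u)>0$ has Hausdorff dimension at most $d+2-q$.*

(iii) *If $\|Fp\|\le D$, then, with $C$ depending only on $\varepsilon$ and $D$,*

$$\frac1{|B_1|}\int_{B_1}N_\delta(u)\,du\le C(1-\varepsilon)^{-6d}\delta^{-2},\quad 0<\delta\le1.\tag{3.1}$$

*Proof.* The sets $\{u:N_\delta(u)\ge N\}$ are $\sigma$-compact, so $N_\delta$ is measurable.

*Step 1. A measure on the anchors.* Put

$$U_\lambda w=w+\varepsilon GJ_\lambda w,\qquad W_\lambda u=u-\varepsilon Gv(\lambda,u).$$

By the definition of $v$, these maps are mutually inverse and $J_\lambda W_\lambda u=v(\lambda,u)$. By Lemma 2.1, $W_\lambda$ is $\eta^{-1}$-Lipschitzian and $W_\lambda Fp=p$. The function $E_\lambda(w)$ is locally Lipschitz in $(\lambda,w)$ and nondecreasing in $\lambda$. Define

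$$\nu(A)=\int_{\mathbb R^d}\int_0^\infty \mathbf 1_A(U_\lambda w)\,\partial_\lambda E_\lambda(w)\,d\lambda\,dw.\tag{3.2}$$

For each ball $A$, (2.2) gives

$$\nu(A)\le\eta^{-2}\sup_{u\in A}\|u-Fp\|^2\;\Big|\bigcup_{\lambda>0}W_\lambda(A)\Big|<\infty.\tag{3.3}$$

*Step 2. A pointwise estimate.* Put $r=\eta\delta/2$ and $s=(1+3\varepsilon)r\le\delta$. We show that, for every $u$,

$$\delta^2N_\delta(u)\le4\eta^{-2}(1+3\varepsilon)^d\,\frac{\nu(B(u,s))}{|B_s|}.\tag{3.4}$$

Suppose that $\lambda<\mu$ and $\|v(\mu,u)-v(\lambda,u)\|\ge\delta$, and let $w=W_\lambda u$. Since

$$\|v(\mu,u)-J_\mu w\|\le\varepsilon\|v(\mu,u)-v(\lambda,u)\|,$$

we have $\|J_\mu w-J_\lambda w\|\ge2r$. Let $\mu'\in(\lambda,\mu]$ be the first parameter with $\|J_{\mu'}w-J_\lambda w\|=2r$. For $w'\in B(w,r)$, Lemma 2.2 gives $E_{\mu'}(w')-E_\lambda(w')\ge r^2$. Also, for $\lambda\le\lambda'\le\mu'$,

$$\|U_{\lambda'}w'-u\|\le\|w'-w\|+\varepsilon\|J_{\lambda'}w'-J_\lambda w\|\le s.$$

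Thus $(\lambda,\mu')\times B(w,r)$ contributes at least $r^2|B_r|$ to $\nu(B(u,s))$. Different jumps give disjoint parameter intervals, and (3.4) follows. Lemma 2.5 now yields (ii).

*Step 3. Proof of* (i). For an integer $\Lambda\ge2$, define $\nu_\Lambda$ by omitting $[1/\Lambda,\Lambda]$ from the inner integral in (3.2). On this interval $v(\cdot,u)$ has finite length, and hence $O(1/\delta)$ jumps. At most two jumps straddle its endpoints. Step 2, applied to the remaining jumps, gives

$$\limsup_{\delta\to0}\delta^2N_\delta(u)\le4\eta^{-2}(1+3\varepsilon)^d\nu_\Lambda'(u)\quad\text{a.e.}$$

The functions $\nu_\Lambda'$ decrease with $\Lambda$, and $\int_A\nu'_\Lambda\le\nu_\Lambda(A)\to0$ for each ball $A$. So they tend to zero almost everywhere.

*Step 4. Proof of* (iii). We first cover $\Gamma=\{v(\lambda,0):\lambda>0\}$ by unit balls whose number depends only on $\varepsilon$ and $D$. To do so we freeze the argument of $G$, as in Suzuki's reduction analysed in [10].

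We have $\Gamma\subset B(p,D')$ with $D'=D/\eta$. Suppose that $B(x,\varrho)$ meets $\Gamma$, where $1\le\varrho\le D'$, and put $w=-\varepsilon Gx$. Then $\|w-p\|\le3D'$, and each $v(\lambda,0)\in B(x,\varrho)$ lies within $\varepsilon\varrho$ of $J_\lambda w$. By (2.2), an $(\eta/2)$-separated subset of $\{J_\lambda w\}_{\lambda>0}$ has at most $1+36D'^2/\eta^2$ points. Hence that many balls of radius $\varepsilon\varrho+\eta/2\le(1+\varepsilon)\varrho/2$ cover $\Gamma\cap B(x,\varrho)$. Iterating until the radius is at most one gives the required cover.

Consequently $\bigcup_\lambda W_\lambda(B_{1+\varepsilon})$ is covered by the same number of balls of radius $(1+\varepsilon)/\eta+\varepsilon\le\eta^{-3}$. By (3.3), $\nu(B_{1+\varepsilon})\le C\eta^{-3d}|B_1|$. For $\delta\le\varepsilon$, Fubini's theorem gives

$$\int_{B_1}\frac{\nu(B(u,s))}{|B_s|}\,du\le\nu(B_{1+\varepsilon}).$$

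Now (3.1) follows from (3.4) and $1+3\varepsilon\le\eta^{-3}$. For $\delta>\varepsilon$, use $N_\delta\le N_\varepsilon$. □

For one choice of parameters, the iterates inherit these bounds.

**Corollary 3.2.** *Let $t_n=t_0(n+1)^{-1/3}$ with $0<t_0<\eta/k^2$, and let $c_n=c$ and $e_n=0$. Then Theorem 3.1 also holds for $N_\delta(\{x_n\})$, with the constant in (3.1) depending in addition on $t_0$ and a bound for $\|x_0-p\|$.*

*Proof.* The point $v_{t_n}$ is fixed by the $n$th step of (1.3). By Lemmas 2.1 and 2.4, $s_n=\|x_n-v_{t_n}\|$ satisfies

$$s_{n+1}\le(1-\eta t_n/2)s_n+C_1/(n+1).$$

Induction from a sufficiently large index gives $s_n\le C_2(n+1)^{-2/3}$. The constants depend only on $\varepsilon$, $t_0$ and bounds for $\|u-Fp\|$ and $\|x_0-p\|$. Therefore $N_\delta(\{x_n\})\le N_{\delta/2}(u)+(4C_2/\delta)^{3/2}$. □

We turn to the examples, and assume from now on that $0<\varepsilon\le1/2$. For $y\in\mathbb R^3$ and $s\in[0,1]$, define

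$$\begin{aligned}
g(y)&=(1-\cos y_3,\ \sin y_3,\ 0),\\
P(s,y)&=\sin(2\pi s+y_1)+\sin(2\pi s+y_1+y_3)+\sin(4\pi s+y_2)+\cos(4\pi s+y_2+y_3),\\
\Psi(s,y)&=s+\beta\,(P(s,y)-P(0,y)),\qquad \rho=\partial_s\Psi .
\end{aligned}\tag{3.5}$$

The map $g$ is nonexpansive and $g(0)=0$. The symbols $\nabla$ and $\nabla^2$ refer to $y$. At each fixed $y$, the integral of $\rho$ over $[0,1]$ equals one. The next lemma shows that it exceeds one along the equilibrium curve of every anchor.

**Lemma 3.3.** *There is an absolute constant $\beta\in(0,1]$ such that*

$$\|\nabla\Psi\|,\|\nabla^2\Psi\|\le\tfrac18,\qquad|\rho-1|\le\tfrac12,\qquad\|\nabla\rho\|,\|\nabla^2\rho\|\le1,\tag{3.6}$$

*and, for every $a\in\mathbb R^3$, the solution $y(s)$ of*

$$2y+\varepsilon g(y)+\nabla\Psi(s,y)=a\tag{3.7}$$

*satisfies $\int_0^1\rho(s,y(s))\,ds\ge1+3\gamma$, where $\gamma=\varepsilon\beta^2/6$.*

*Proof.* The bounds (3.6) hold for small $\beta$. The left side of (3.7) is then 1-strongly monotone, so $y(s)$ is unique and smooth. Since $\Psi(0,\cdot)=0$ and $\Psi(1,\cdot)=1$, we have $y(0)=y(1)=:\bar y$. The chain rule and (3.7) give

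$$\int_0^1\rho(s,y(s))\,ds=1-\oint\langle\nabla\Psi,dy\rangle=1+\varepsilon\oint\langle g(y),dy\rangle.\tag{3.8}$$

All error terms below are uniform in $s$, $a$ and $\varepsilon$. Put $\xi=y-\bar y$ and $P_j(s)=\partial_{y_j}P(s,\bar y)$. Differentiating (3.7) shows that $\xi,\dot\xi=O(\beta)$ and

$$2\dot\xi+\varepsilon(\sin\bar y_3,\cos\bar y_3,0)\,\dot\xi_3=-\beta(\dot P_1,\dot P_2,\dot P_3)+O(\beta^2).$$

Since $\oint\xi_3\,d\xi_3=0$, it follows that $\oint\xi_3\,d\xi_j=\frac{\beta^2}4\oint P_3\,dP_j+O(\beta^3)$ for $j=1,2$. With $X=2\pi s+\bar y_1$ and $Z=4\pi s+\bar y_2$,

$$P_1=\cos X+\cos(X+\bar y_3),\quad P_2=\cos Z-\sin(Z+\bar y_3),\quad P_3=\cos(X+\bar y_3)-\sin(Z+\bar y_3).$$

Hence $\oint P_3\,dP_1=\pi\sin\bar y_3$ and $\oint P_3\,dP_2=2\pi\cos\bar y_3$. Expanding $g$ at $\bar y$, we obtain

$$\oint\langle g,dy\rangle=\frac{\pi\beta^2}4(\sin^2\bar y_3+2\cos^2\bar y_3)+O(\beta^3)\ge\frac{\beta^2}2$$

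for small $\beta$. Substitute this into (3.8). □

Fix $\beta$ and $\gamma\le1/12$ as above, and put $\theta=\gamma/2$. Given $M$, define maps $G_\ell$ on $\mathbb R^{3\ell+1}$ by

$$G_0=0,\qquad G_{\ell+1}(y,y')=\big(g(y),\,M^{-1/2}G_\ell(\sqrt M\,y')\big).\tag{3.9}$$

They are smooth and nonexpansive, and they vanish at the origin.

**Lemma 3.4.** *There is an integer $M\ge40$, depending only on $\varepsilon$, with the following property. For all integers $\ell\ge0$ and $R\ge1$, there is a finite list of smooth functions $0\le\psi_1\le\psi_2\le\dots\le1$ on $\mathbb R^{3\ell+1}$ such that:*

(a) *$|\langle\nabla^2\psi_\sigma(y)h,h\rangle|+\langle\nabla\psi_\sigma(y),h\rangle^2\le\|h\|^2$ for all $\sigma,y,h$.*

(b) *If the vectors $a_\sigma=2y_\sigma+\varepsilon G_\ell y_\sigma+\nabla\psi_\sigma(y_\sigma)$ satisfy*

$$\|a_\sigma-a_{\sigma'}\|\le\theta\|\psi_\sigma-\psi_{\sigma'}\|_\infty^{1/2}\quad\forall\sigma,\sigma',\tag{3.10}$$

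*then $\{y_\sigma\}$ has at least $(1+\gamma)^\ell M^\ell R$ jumps of size $\frac1{20}(M^\ell R)^{-1/2}$.*

*Proof.* We use induction on $\ell$.

*Step 1. The case $\ell=0$.* For $j=0,\dots,R-1$, list the three functions

$$\frac jR,\qquad\frac{4j+1+\sin(\sqrt R\,y)}{4R},\qquad\frac{4j+3+\cos(\sqrt R\,y)}{4R}.$$

The list is nondecreasing and satisfies (a). In any triple, let $y$ be the point attached to the constant function. One of the other two functions, say $\psi$ with point $\tilde y$, has $|\psi'(y)|\ge1/(4\sqrt{2R})$. By (3.10), $|2(\tilde y-y)+\psi'(\tilde y)|\le\theta/\sqrt R$. Since $|\psi''|\le1/4$,

$$\frac1{4\sqrt{2R}}\le\frac\theta{\sqrt R}+\frac94|\tilde y-y|.$$

As $\theta\le1/24$, each triple contains a jump of size $1/(20\sqrt R)$.

*Step 2. Cutting $\Psi$ into layers.* Let $\chi$ be the convolution of $\min\{1,\max\{x,0\}\}$ with an even smooth probability density supported in $[-\frac12,\frac12]$, and let $L=\lceil2/\gamma\rceil$. Then $0\le\chi\le1$, $\chi=1$ on $[\frac32,\infty)$, and

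$$\sum_{j=0}^{2L-1}\chi(x-j)=x\quad\text{for }\tfrac12\le x\le2L-\tfrac12.$$

For an integer $m$, put $M=mL$ and $I_i=[(i-1)/m,i/m]$. For $1\le i\le m$ and $0\le j<2L$, define

$$\rho_i=m\int_{I_i}\rho(s,\cdot)\,ds,\qquad b_{ij}=\chi(L\rho_i-j),\qquad\Phi_{ij}=\Psi\Big(\frac{i-1}m,\cdot\Big)+\frac1M\sum_{j'<j}b_{ij'}.$$

We have $M^{-1}\sum_jb_{ij}=\rho_i/m$. Thus, in lexicographic order, the functions $\Phi_{ij}$ start at $0$ and increase by the steps $b_{ij}/M$, with the last step ending at $1$.

By (3.6), the first and second derivatives of $b_{ij}$ are bounded in norm by a number $B$ independent of $m$. Fix $m$ so large that

$$(2B+1)/m\le\gamma/2,\qquad M\ge\max\{40,2B^2+2\}.$$

Let $\phi=\Phi_{ij}+\alpha b_{ij}/M$ with a constant $\alpha\in[0,1]$. Its first two derivatives differ from those of $\Psi((i-1)/m,\cdot)$ by at most $2B/m$. Hence

$$\|\nabla\phi\|,\|\nabla^2\phi\|\le\tfrac14,\qquad\|\nabla\phi-\nabla\Psi(s,\cdot)\|\le\gamma/2\quad(s\in I_i).\tag{3.11}$$

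Given the list $\{\psi_\sigma\}$ for $\ell$, define the list for $\ell+1$, in lexicographic order, by

$$\psi_{ij\sigma}(y,y')=\Phi_{ij}(y)+\frac1M\,b_{ij}(y)\,\psi_\sigma(\sqrt M\,y').\tag{3.12}$$

It is nondecreasing and takes values in $[0,1]$.

*Step 3. Property* (a). For a direction $(h,h')$, put $X=|\langle\nabla\psi_\sigma,h'\rangle|$ and $Z=|\langle\nabla^2\psi_\sigma h',h'\rangle|$, evaluated at $\sqrt M\,y'$. By (3.11), the left side of (a) for $\psi_{ij\sigma}$ is at most

$$\frac{\|h\|^2}4+\frac{2B\|h\|X}{\sqrt M}+Z+\Big(\frac{\|h\|}4+\frac X{\sqrt M}\Big)^2\le\frac78\|h\|^2+Z+\frac{2B^2+2}M X^2\le\|h\|^2+\|h'\|^2.$$

*Step 4. Property* (b). Suppose that the points $(y_{ij\sigma},y'_{ij\sigma})$ give vectors $(a_{ij\sigma},a'_{ij\sigma})$ satisfying (3.10). Let $a$ be the first of the $a_{ij\sigma}$, and let $y(s)$ solve (3.7). All $a_{ij\sigma}$ lie within $\theta$ of $a$. By (3.11), $y_{ij\sigma}$ therefore solves (3.7) with an error of at most $\gamma$ for each $s\in I_i$. Strong monotonicity gives $\|y_{ij\sigma}-y(s)\|\le\gamma$, and so

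$$\rho_i(y_{ij\sigma})\ge\bar\rho_i-\gamma,\qquad\text{where }\bar\rho_i=m\int_{I_i}\rho(s,y(s))\,ds.$$

Call $(i,j)$ *good* if $0\le j\le L(\bar\rho_i-\gamma)-\frac32$. By Lemma 3.3, the number of good pairs is at least

$$\sum_{i=1}^mL(\bar\rho_i-2\gamma)\ge(1+\gamma)M.$$

For a good pair, $b_{ij}(y_{ij\sigma})=1$ for every $\sigma$. The points $\hat y_\sigma=\sqrt M\,y'_{ij\sigma}$ then satisfy

$$2\hat y_\sigma+\varepsilon G_\ell\hat y_\sigma+\nabla\psi_\sigma(\hat y_\sigma)=\sqrt M\,a'_{ij\sigma}.$$

The right sides obey (3.10), because $\|\psi_{ij\sigma}-\psi_{ij\sigma'}\|_\infty\le M^{-1}\|\psi_\sigma-\psi_{\sigma'}\|_\infty$. By induction, each good pair contributes at least $(1+\gamma)^\ell M^\ell R$ jumps of size $\frac1{20}(M^{\ell+1}R)^{-1/2}$. Distinct pairs occupy disjoint intervals of the list, so these counts add. □

Next we pass from functions to convex sets. Let $H=\mathbb R^{3\ell+1}\times Y'\times\mathbb R$, where $Y'$ is a Hilbert space, possibly $\{0\}$. Let $K,r>0$, let $G'$ be nonexpansive on $Y'$, and let $f$ be proper, convex and lower semicontinuous on $Y'$. Put

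$$\begin{aligned}
G(y,y',z)&=(rG_\ell(y/r),\,G'y',\,0),\\
C_\sigma&=\big\{(y,y',z):z\ge f(y')+K\big(\tfrac12\|y\|^2+r^2\psi_\sigma(y/r)\big)\big\}.
\end{aligned}\tag{3.13}$$

These sets are closed and decreasing, and they are convex by Lemma 3.4(a). For an anchor $u$, write

$$p_\sigma=p_{C_\sigma}(u)=(y_\sigma,y_\sigma',z_\sigma),\qquad u-Fp_\sigma=(\xi_\sigma,\xi_\sigma',-\mu_\sigma/K).$$

**Lemma 3.5.** (i) *If*

$$|\mu_\sigma-1|\le\theta/16,\qquad K\|\xi_\sigma\|\le\theta/16\qquad\forall\sigma,\tag{3.14}$$

*then $\{p_\sigma\}$ has at least $(1+\gamma)^\ell M^\ell R$ jumps of size $\frac r{20}(M^\ell R)^{-1/2}$.*

(ii) *Let $Y'=\{0\}$, $K=\theta/64$ and $1/K\le f\le 1/K+K(1-r^2)$. Then (3.14) holds whenever $\|u\|\le1$.*

*Proof.* Vary $y_\sigma$ in an arbitrary direction, and change $z_\sigma$ by the resulting increment of the right side of the inequality in (3.13). This curve stays in $C_\sigma$, so its tangent is orthogonal to the normal vector $u-Fp_\sigma$. Hence

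$$\xi_\sigma=\mu_\sigma\big(y_\sigma+r\nabla\psi_\sigma(y_\sigma/r)\big).\tag{3.15}$$

Let $a$ be the first component of $u$, so that $\xi_\sigma=a-y_\sigma-\varepsilon rG_\ell(y_\sigma/r)$.

(i) For $\sigma<\sigma'$, put $\Delta=\|\psi_{\sigma'}-\psi_\sigma\|_\infty$. Lemma 2.3 with $h=(0,0,Kr^2\Delta)$ gives $\eta\|p_{\sigma'}-p_\sigma\|^2\le\mu_{\sigma'}r^2\Delta$. Thus $\|p_{\sigma'}-p_\sigma\|\le2r\sqrt\Delta$.

By (3.15), the vectors $a_\sigma$ which Lemma 3.4 associates with the points $y_\sigma/r$ satisfy $ra_\sigma=a+(1/\mu_\sigma-1)\xi_\sigma$. We have $\|\xi_\sigma-\xi_{\sigma'}\|\le2\|p_\sigma-p_{\sigma'}\|$ and $|\mu_\sigma-\mu_{\sigma'}|\le K\|p_\sigma-p_{\sigma'}\|$. So (3.14) yields

$$r\|a_\sigma-a_{\sigma'}\|\le\Big|\frac1{\mu_\sigma}-1\Big|\,\|\xi_\sigma-\xi_{\sigma'}\|+\Big|\frac1{\mu_\sigma}-\frac1{\mu_{\sigma'}}\Big|\,\|\xi_{\sigma'}\|\le\frac\theta2\|p_\sigma-p_{\sigma'}\|\le\theta r\sqrt\Delta.$$

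This is (3.10), and Lemma 3.4(b) applies.

(ii) Since $z_\sigma\ge1/K$, we have $\mu_\sigma\ge1-K>0$. Hence $p_\sigma$ lies on the boundary of $C_\sigma$. From (3.15), $r\le1$ and $\|\nabla\psi_\sigma\|\le1$, we get $(\frac12+\mu_\sigma)\|y_\sigma\|\le1+\mu_\sigma$. Therefore $\|y_\sigma\|\le2$, $\|\xi_\sigma\|\le4$ and $z_\sigma\le1/K+3K$. Both quantities in (3.14) are thus at most $4K=\theta/16$. □

The last lemma realizes a decreasing sequence of sets by a single operator, for all anchors at once. Prescribing a path through nested convex sets is also the approach of [13].

**Lemma 3.6.** *Let $C_1\supset C_2\supset\cdots$ be closed convex sets with intersection $S\ne\emptyset$, and let $\zeta_i>0$. Fix $F$, $c$ and sequences satisfying (A1)–(A3). There are a Lipschitz convex function $\varphi$ with $\operatorname{argmin}\varphi=S$, increasing numbers $\lambda_i>ck^2/\eta$ and increasing indices $n_i$ such that, for $T=\partial\varphi$,*

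$$\|v(\lambda_i,u)-p_{C_i}(u)\|\le\zeta_i,\qquad\|x_{n_i}-p_{C_i}(u)\|\le\zeta_i\qquad\text{whenever }\|u\|,\|x_0\|\le i.\tag{3.16}$$

*Proof.* Take $\varphi=\sum_i\alpha_i\operatorname{dist}(\cdot,C_i)$, where $\alpha_1=1$ and $0<\alpha_{i+1}\le\alpha_i/2$ are chosen inductively. Write $p_i=p_{C_i}(u)$. Let $\Lambda_i$ bound both $\|u-Fp_i\|$ and $\|x_0-p_i\|$ for $\|u\|,\|x_0\|\le i$.

At a point of $C$, the subdifferential of $\operatorname{dist}(\cdot,C)$ consists of the normal vectors of norm at most one. The sum of the terms with index greater than $i$ has a subgradient $h$ at $p_i$ with $\|h\|\le2\alpha_{i+1}$. Consequently

$$h\in Tp_i,\qquad h+(u-Fp_i)/\lambda\in Tp_i\quad\text{if }\lambda\alpha_i\ge\Lambda_i.\tag{3.17}$$

Suppose that $\alpha_1,\dots,\alpha_i$ have been chosen. Choose $\lambda_i$ greater than $\Lambda_i/\alpha_i$, $ck^2/\eta$ and all earlier $\lambda_j$. By (3.17), $p_i=v(\lambda_i,u+\lambda_ih)$, so $\|v(\lambda_i,u)-p_i\|\le2\lambda_i\alpha_{i+1}/\eta$.

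For the iterates, use the second inclusion of (3.17) with $\lambda=c_n/t_n$ when it applies, and the first otherwise. This gives

$$\|x_{n+1}-p_i\|\le\tau(t_n)\|x_n-p_i\|+\|e_n\|+t_n\Lambda_i\mathbf 1_{\{c_n\alpha_i<t_n\Lambda_i\}}+2c_n\alpha_{i+1}.$$

The indicator vanishes for large $n$. By Lemma 2.4, the corresponding scalar recursion without the last term, started at $\Lambda_i$, is below $\zeta_i/2$ at some $n_i$ greater than all earlier $n_j$. Finally, choose $\alpha_{i+1}$ so small that $2\lambda_i\alpha_{i+1}/\eta\le\zeta_i$ and that the omitted terms contribute at most $\zeta_i/2$ at time $n_i$. □

In what follows, put

$$\kappa=\frac{\beta^2}{36},\qquad q=2+\frac{2\log(1+\gamma)}{\log M}>2,\qquad D=\frac{64}\theta+1.\tag{3.18}$$

Here $\kappa$ is absolute, while $q$ and $D$ depend only on $\varepsilon$.

**Theorem 3.7.** *Let $0<\varepsilon\le1/2$, $d\ge2$ and $0<\delta\le1/40$. Fix $c>0$ and sequences satisfying (A1)–(A3). There are a smooth nonexpansive $G$ and a Lipschitz convex $\varphi$ on $\mathbb R^d$ such that, for $F=I+\varepsilon G$ and $T=\partial\varphi$, we have $\operatorname{dist}(0,F(S))\le D$ and*

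$$\min\{N_\delta(u),N_\delta(\{x_n\})\}\ge10^{-4}\min\{e^{\kappa\varepsilon d}\delta^{-2},\ \delta^{-q}\}\tag{3.19}$$

*for all $u,x_0\in B_1$.*

*Proof.* Let $\ell\ge0$ be the largest integer with $3\ell+2\le d$ and $M^\ell\le(40\delta)^{-2}$. Put $R=\lfloor(40\delta)^{-2}M^{-\ell}\rfloor$. Use (3.13) with $Y'=\{0\}$, $r=1$, $K=\theta/64$ and $f=1/K$. In any remaining coordinates, let $G$ vanish and impose no constraint.

The point $p=(0,1/K+K)$ belongs to every $C_\sigma$, and $Fp=p$. By Lemma 3.5, for each $u\in B_1$ the list $\{p_\sigma\}$ has at least $(1+\gamma)^\ell\delta^{-2}/3200$ jumps of size $2\delta$. Apply Lemma 3.6 with $\zeta_i=\delta/2$, repeating the last set indefinitely. Both the net and the iterates then have at least that many jumps of size $\delta$.

By the maximality of $\ell$, one of two cases occurs. If $\ell\ge(d-4)/3$, then $(1+\gamma)^{\ell+2}\ge e^{\gamma d/6}=e^{\kappa\varepsilon d}$. If $M^{\ell+1}>(40\delta)^{-2}$, then $M^{\ell+3}>\delta^{-2}$, and so $(1+\gamma)^{\ell+3}\ge\delta^{2-q}$. Since $3200(1+\gamma)^3<10^4$, (3.19) follows in both cases. □

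In infinite dimensions a single problem works for all small $\delta$, with no bound on the anchor.

**Theorem 3.8.** *Let $0<\varepsilon\le1/2$. Fix $c>0$ and sequences satisfying (A1)–(A3). There are a nonexpansive $G$ and a Lipschitz convex $\varphi$ on $\ell^2$ with the following properties for $F=I+\varepsilon G$ and $T=\partial\varphi$. The set $F(S)$ is nonempty, closed and nowhere dense. For every $u\notin F(S)$ and every $x_0$,*

$$\liminf_{\delta\to0}\frac{\log N_\delta(u)}{\log(1/\delta)}\ge q,\qquad\liminf_{\delta\to0}\frac{\log N_\delta(\{x_n\})}{\log(1/\delta)}\ge q.\tag{3.20}$$

*In particular, the net and the iterates then have infinite quadratic variation.*

*Proof. Step 1. The operators.* Order lexicographically the integer pairs $s=(\ell,i)$ with $\ell\ge1$ and $1\le i\le\ell^2$. Put

$$Y_s=\mathbb R^{3\ell+1},\qquad K_s=i/\ell,\qquad r_s=\ell^{-3},\qquad h_s=\sum_{s'<s}K_{s'}r_{s'}^2.$$

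Then $h_\infty=\sup h_s\le\sum\ell^{-3}<\infty$. Identify the space with the Hilbert sum $(\bigoplus_sY_s)\times\mathbb R$, and define

$$G(y,z)=\big((r_sG_\ell(y_s/r_s))_s,\,0\big),\qquad Q(y)=\frac12\sum_sK_s\|y_s\|^2\in[0,\infty].$$

Using the list of Lemma 3.4 for $\ell$ and $R=1$, let

$$C_{s\sigma}=\{(y,z):z\ge Q(y)+h_s+K_sr_s^2\psi_\sigma(y_s/r_s)\}.$$

For fixed $s$, these sets have the form (3.13). In lexicographic order they decrease to $S=\{z\ge Q(y)+h_\infty\}$.

Since the $K_s$ are unbounded, $Q$ is bounded on no ball, so $S$ has empty interior. As $F$ is a homeomorphism, $F(S)$ is closed and nowhere dense. Put $\delta_\ell=\ell^{-3}M^{-\ell/2}/40$, and obtain $\varphi$ from Lemma 3.6 with tolerance $\delta_\ell/2$ for each $C_{s\sigma}$.

*Step 2. Every anchor outside $F(S)$ satisfies (3.14) at all large depths.* Fix $u\notin F(S)$, let $x^*=(y^*,z^*)=p_S(u)$, and write $u-Fx^*=((\xi^*_s)_s,-m^*)$. Since $S$ is an epigraph, $m^*\ge0$. The argument for (3.15) gives $\xi_s^*=m^*K_sy_s^*$. Thus $m^*=0$ would imply $u=Fx^*$, and we conclude that $m^*>0$.

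By Lemma 2.3,

$$\eta\|p_{C_{s\sigma}}(u)-x^*\|^2\le m^*(h_\infty-h_s)\longrightarrow0,\tag{3.21}$$

uniformly in $\sigma$. For large $\ell$, the pair $s(\ell)=(\ell,\lceil\ell/m^*\rceil)$ is admissible. Moreover $K_{s(\ell)}m^*\to1$, and $\xi^*_{s(\ell)}\to0$ by square summability. Together with (3.21), this shows that the list $\{C_{s(\ell)\sigma}\}_\sigma$ satisfies (3.14) for all large $\ell$.

*Step 3. Counting.* For large $\ell$, the positions of these sets in the full sequence exceed $\|u\|$ and $\|x_0\|$. By Lemmas 3.5 and 3.6, the net and the iterates have at least $(1+\gamma)^\ell M^\ell=M^{q\ell/2}$ jumps of size $\delta_\ell$. Since $N_\delta$ is nonincreasing in $\delta$ and $\log(1/\delta_{\ell+1})\sim\frac\ell2\log M$, we obtain (3.20). □

Theorems 3.1 and 3.7, with the inequality $(1-\varepsilon)^{-6}\le e^{9\varepsilon}$ for $\varepsilon\le1/2$, determine the growth of the constant in Question 1.

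**Corollary 3.9.** *Let $0<\varepsilon\le1/2$ and $d\ge2$. Let $\mathcal A(d,\delta)$ be the supremum of $|B_1|^{-1}\int_{B_1}N_\delta(u)\,du$ over all maximal monotone $T$ and nonexpansive $G$ on $\mathbb R^d$ with $\operatorname{dist}(0,F(S))\le D$. If $0<\delta\le\min\{1/40,\,e^{-\kappa\varepsilon d/(q-2)}\}$, then*

$$10^{-4}e^{\kappa\varepsilon d}\le\delta^2\mathcal A(d,\delta)\le C(\varepsilon)\,e^{9\varepsilon d}.\tag{3.22}$$

*Remark 3.10.* Theorem 3.8 shows that the anchors in $F(S)$, to which the relaxation of $t_n\to0$ in [3] is confined, can be the only ones with finite quadratic variation. We have not optimized $q$ or $\kappa$, and we do not claim that Theorem 3.1(ii) is sharp. Our regularizers in Theorems 3.7 and 3.8 are nonlinear. Whether exponential dependence on $d$ is necessary for linear $F$ is not decided here.

We close by showing that the term $o(\delta^{-2})$ in Theorem 3.1(i) cannot be replaced by any prescribed smaller order, even for Xu's method in the plane.

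**Example 3.11.** Let $\omega(\delta)>0$ tend to zero as $\delta\to0$. Take $H=\mathbb R^2$ and $\varepsilon=1/2$. For $s=1,2,\dots$, use (3.13) with

$$\ell=0,\qquad Y'=\{0\},\qquad K=\frac\theta{64},\qquad r=2^{-s},\qquad f=\frac1K+K\sum_{1\le j<s}4^{-j},\qquad R=R_s.$$

Here $G=0$, so $F=I$. Choose $R_s$ so large that $\delta_s=2^{-s}/(40\sqrt{R_s})$ satisfies $\omega(\delta_s)\le4^{-s}/s$.

The concatenated lists of sets are decreasing and have nonempty intersection. Apply Lemma 3.6 with tolerance $\delta_s/2$ on the $s$th list. By Lemma 3.5, $\delta_s^2N_{\delta_s}(u)\ge\delta_s^2R_s=4^{-s}/1600$ for all $u\in B_1$. Therefore

$$\limsup_{\delta\to0}\frac{N_\delta(u)}{\omega(\delta)\,\delta^{-2}}=\infty\qquad\text{for every }u\in B_1.\tag{3.23}$$

## References

[1] R. T. Rockafellar, "Monotone operators and the proximal point algorithm," *SIAM Journal on Control and Optimization*, vol. 14, pp. 877–898, 1976.

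[2] H. K. Xu, "A regularization method for the proximal point algorithm," *Journal of Global Optimization*, vol. 36, pp. 115–125, 2006.

[3] S. Wang, "A modified regularization method for the proximal point algorithm," *Journal of Applied Mathematics*, vol. 2012, Article ID 567948, 2012.

[4] I. Yamada, "The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings," in *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, pp. 473–504, North-Holland, 2001.

[5] E. Neumann, "Computational problems in metric fixed point theory and their Weihrauch degrees," *Logical Methods in Computer Science*, vol. 11, no. 4, 2015.

[6] J. Avigad and J. Rute, "Oscillation and the mean ergodic theorem for uniformly convex Banach spaces," arXiv:1203.4124.

[7] B. Halpern, "Fixed points of nonexpanding maps," *Bulletin of the American Mathematical Society*, vol. 73, pp. 957–961, 1967.

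[8] U. Kohlenbach, "On quantitative versions of theorems due to F. E. Browder and R. Wittmann," *Advances in Mathematics*, vol. 226, pp. 2764–2795, 2011.

[9] D. Körnlein, "Quantitative strong convergence for the hybrid steepest descent method," arXiv:1610.00517.

[10] U. Kohlenbach and P. Pinto, "Quantitative translations for viscosity approximation methods in hyperbolic spaces," arXiv:2102.03981.

[11] M. Feischl, "Inf-sup stability implies quasi-orthogonality," arXiv:2008.12198.

[12] M. Feischl and D. Niederkofler, "Quasi-orthogonality is a geometric property," arXiv:2611.25919.

[13] J. Bolte and E. Pauwels, "Curiosities and counterexamples in smooth convex optimization," arXiv:2001.07999.

[14] A. Kozhevnikov, "Roughness of level sets of differentiable maps on Heisenberg group," arXiv:1110.3634.

[15] G. Antonelli and R. Young, "Vertical curves and vertical fibers in the Heisenberg group," preprint, 2024.

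[16] G. Antonelli and R. Young, "Area of Hölder curves and coarea formula on the Heisenberg group," arXiv:2605.15987.

[17] A. Naor and R. Young, "Foliated corona decompositions," *Acta Mathematica*, vol. 229, pp. 55–200, 2022.

[18] P. Mattila, *Geometry of Sets and Measures in Euclidean Spaces*, Cambridge University Press, 1995.
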